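# On the Jamming Threshold of Adaptive Packetized Wireless Links with Feedback and Hard Power Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firouzbakht, Noubir and Salehi solved the zero-sum game between a transmitter with finitely many rates and a jammer with peak power $J_{\max}$ and expected power $J_{\rm ave}$. They found a threshold $J_{\rm TH}<J_{\max}$ above which the transmitter is held to its lowest payoff. We extend their theorem, for every finite rate table, to a transmitter that adapts to feedback and a jammer that must meet its average with probability one in every window of $W$ packets. If the feedback consists of acknowledgments, the threshold conclusion remains exactly true for $J_{\rm ave}\ge J_{\rm TH}+10J_{\max}/\sqrt W$, and the order $W^{-1/2}$ cannot be improved. Without feedback, an excess of $J_{\max}/W$ suffices. If the transmitter learns all past jamming powers, no budget below $J_{\max}$ suffices. In this last model the long-run value still converges to the single-packet value as $W\to\infty$. For every fixed $0<J_{\rm ave}<J_{\max}$ we determine the order of the difference, which is one of $1/W$, $\log\log W/W$, $\log W/W$, $W^{-1/2}$ and $W^{-1/2}e^{-WI}$ with an explicit $I>0$. We obtain the leading constant at the threshold and in both logarithmic cases.

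## I. Introduction

A wireless link that adapts its rate must guess how much interference the next packet will meet. A jammer can exploit this by varying its power at random, since a fast packet may then be lost and a slow packet wastes the channel. Firouzbakht, Noubir and Salehi [1], [2] modeled the conflict as a zero-sum game. Their main theorem gives the value in closed form and shows that an average power $J_{\rm TH}<J_{\max}$ does as much harm as constant peak jamming.

Their model was later extended to constrained bimatrix games [3], and the threshold motivated the combination of rate adaptation with frequency hopping [4]. Randomized jamming of fixed-rate links was studied in [5]. In [1]–[3] the budget constrains only an expectation. If the equilibrium strategy at the threshold is repeated independently, it produces arbitrarily long runs at peak power. A jammer with a hard energy limit must avoid such runs. Its past then reveals something about its future, and a transmitter with feedback can use this.

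Hard window constraints on jammers have been studied for medium access [6] and for coding within one block [7]. The closest mathematical work that we know concerns reusable resources, because energy spent in one slot becomes available again $W$ slots later. For unit demands and stock-dependent policies, Balseiro, Ma and Zhang [8] found bounded, polylogarithmic, square-root and exponentially small losses, among others, depending on the local shape of the fluid objective. Logarithmic regret in overloaded loss networks appears in [9]. These works have no strategic opponent with partial observations.

In this paper we repeat the game of [1] under a hard window constraint and allow both players arbitrary memory. For every finite rate table, the contributions are the following.

- We show that the threshold theorem survives acknowledgment feedback exactly, with the threshold raised by $\Theta(W^{-1/2})$. The upper bound $10J_{\max}/\sqrt W$ on this increase does not depend on the table.
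- We show that the increase is at most $J_{\max}/W$ without feedback, and that the threshold moves all the way to $J_{\max}$ when past jamming powers are observed.
- When past powers are observed, we find the exact order of convergence to the value in [1] for every fixed budget in $(0,J_{\max})$. The order can change inside an interval on which that value is linear.
- In the same model we find the leading constants in the two logarithmic regimes and the transition profile at the threshold.

Section II describes the system and Section III defines the game. Section IV proves that the value exists and locates the threshold. Section V determines the rates of convergence. Section VI treats an AWGN example, and Section VII concludes.

## II. System Model and Problem Statement

### A. The Channel Model

A *rate table* consists of power levels $0=J_0<\dots<J_N=J_{\max}$ and payoffs $Z_0>\dots>Z_N>0$, where $N\ge1$. In slot $t=1,2,\dots$ the transmitter chooses $i_t\in\{0,\dots,N\}$, and the jammer simultaneously chooses a level $Y_t$. As in [1], the transmitter earns
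$$\Pi_t=Z_{i_t}\mathbf 1\{Y_t\le J_{i_t}\}.$$
Outside Section VI we choose units so that $J_{\max}=1$. We write $a=J_{\rm ave}\in[0,1]$.

### B. The Transmitter Model

The transmitter may randomize, and it remembers its own choices. We consider three kinds of feedback after slot $t$.

- **Model 0:** no feedback.
- **Model A:** the acknowledgment bit $\mathbf 1\{Y_t\le J_{i_t}\}$.
- **Model M:** the measured power $Y_t$.

### C. The Jammer Model

Put $Y_t=0$ for $t\le0$. A jammer is *admissible* if, with probability one,
$$\sum_{s=t-W+1}^{t}Y_s\le Wa\qquad\text{for all }t. \tag{1}$$
It may randomize and may use all earlier actions of both players. The jammers that we construct ignore the transmitter's actions, so the results also hold if those actions are hidden.

Logarithms are natural. Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the table and on other fixed parameters. They never depend on $W$ or on the opponent's strategy.

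## III. Game Model

### A. The Single-Packet Game

Set $a_0=0$ and $\lambda_{N+1}=0$. For $1\le m\le N$ define
$$\frac1{\lambda_m}=\sum_{i<m}\frac{J_{i+1}-J_i}{Z_i},\qquad a_m=J_m-\frac{Z_m}{\lambda_m},\qquad \kappa_m=\lambda_m-\lambda_{m+1}>0 .$$
The breakpoints $a_0<\dots<a_N$ are the numbers $J_{{\rm ave},m}$ of [1], and $a_N=J_{\rm TH}$. By [1, Theorems 2–4], the value of one slot under the constraint $EY\le a$ is
$$v(a)=\begin{cases}\lambda_m(J_m-a),&a_{m-1}\le a\le a_m,\\ Z_N,&a\ge a_N.\end{cases}$$
The function $v$ is convex and $v(a_m)=Z_m$. Hence, for $0\le m\le N$ and $0\le b\le a_N$,
$$v(b)\ge Z_m+\lambda_{m+1}(a_m-b)+\kappa_m(a_m-b)^++\kappa_{m+1}(b-a_{m+1})^+ . \tag{2}$$
Here and below, terms containing $\kappa_0$ or $\kappa_{N+1}$ are omitted.

For a law $y$ on the levels, let $g(y)=\max_i Z_i\,y([0,J_i])$ be the payoff of a best reply. We use three facts about the equilibrium strategies of [1]. Each follows directly from the definitions.

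**(F1)** For $0\le b\le a_N$, define the law $\nu_b$ by $\nu_b([0,J_i])=\min\{1,v(b)/Z_i\}$. It has mean $b$, and $g(\nu_b)=v(b)$. Its quantile function $Q_b$ is nondecreasing in $b$. The law $\nu_{a_m}$ has support $\{J_0,\dots,J_m\}$, and we denote its variance by $\sigma_m^2$.

**(F2)** Every law $y$ stochastically dominates $\nu_b$, where $b\in[0,a_N]$ is determined by $v(b)=g(y)$.

**(F3)** For $1\le m\le N$, let $x^m$ choose $i<m$ with probability $\lambda_m(J_{i+1}-J_i)/Z_i$. Its expected payoff against a level $Y$ is $\lambda_m(J_m-Y)^+$.

### B. The Long-Run Payoff

For each model $\bullet\in\{0,\mathrm A,\mathrm M\}$, define
$$V_W^\bullet(a)=\inf_{\text{admissible jammers}}\ \sup_{\text{transmitters}}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}E\Pi_t,$$
$$J^\bullet_{\rm TH}(W)=\inf\{a:V_W^\bullet(a)=Z_N\}.$$
Suppose that a jammer ignores the transmitter and that, given its own past randomness, $Y_t$ has law $\nu_{b_t}$. Then $E\Pi_t\le Ev(b_t)$ in all three models. We use this repeatedly for upper bounds.

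For lower bounds, fix a free ultrafilter on the positive integers. For uniformly bounded random variables $f_t$, let $\langle f_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}Ef_t$ along it. This average is linear, monotone and invariant under shifts of $t$. It satisfies Jensen's inequality and does not exceed the corresponding limsup. By (1), $\langle Y_t\rangle\le a$.

## IV. Game Characterization

### A. Existence of the Value

**Lemma 1.** *In each model the infimum and supremum can be interchanged, and*
$$v(a)\le V_W^0(a)\le V_W^{\rm A}(a)\le V_W^{\rm M}(a).$$

*Proof.* The $T$-slot game is finite, so it has a value $Tu_T$. Given any past, the next $T$ powers of an admissible jammer are admissible in the $T$-slot game. The transmitter therefore guarantees $u_T$ by repeating an optimal strategy independently. The jammer can repeat its own optimal strategy with $W$ silent slots between repetitions, conceding at most $u_T+WZ_0/T$. Letting $T\to\infty$ proves the first claim.

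Independent repetition of a suitable $x^m$, or of action $N$, guarantees $v(a)$. More feedback cannot hurt the transmitter. ∎

### B. What the Transmitter Gains from Feedback

**Lemma 2.** *Fix an admissible jammer in model M. There are a transmitter strategy, independent uniform variables $U_t$, and $b_t\in[0,a_N]$ determined by $U_1,\dots,U_{t-1}$, such that $\tilde Y_t=Q_{b_t}(U_t)$ satisfies (1) and the following holds. For $0\le m\le N$ put*
$$\xi_t=Q_{a_m}(U_t),\qquad \zeta_t=Q_{a_{m+1}}(U_t),\qquad G_t=Wa-\sum_{s=t-W+1}^t\tilde Y_s\ge0,$$
$$\bar G=\langle G_t\rangle,\qquad d_-=\langle(\xi_t-\tilde Y_t)^+\rangle,\qquad d_+=\langle(\tilde Y_t-\zeta_t)^+\rangle,$$
*omitting $\zeta_t$ and $d_+$ if $m=N$. Then*
$$\langle\Pi_t\rangle\ge Z_m+\lambda_{m+1}(a_m-a)+\lambda_{m+1}\frac{\bar G}{W}+\kappa_md_-+\kappa_{m+1}d_+ . \tag{3}$$

*Proof.* Let the transmitter play a deterministic best reply to the conditional law $y_t$ of $Y_t$ given the earlier powers. Realize $Y_t$ as the $U_t$-quantile of $y_t$, and define $b_t$ by $v(b_t)=g(y_t)$. Then $E\Pi_t=Ev(b_t)$. By (F2), $\tilde Y_t\le Y_t$, so $\tilde Y$ satisfies (1).

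Monotonicity of $Q_b$ in $b$ gives $d_-=\langle(a_m-b_t)^+\rangle$ and $d_+=\langle(b_t-a_{m+1})^+\rangle$. Also $\bar G=W(a-\langle b_t\rangle)$. Averaging (2) proves (3). ∎

With acknowledgments alone, the transmitter in general cannot compute the jammer's remaining energy. The next lemma shows that it still gains at every positive breakpoint.

**Lemma 3.** *There is $c>0$, depending only on the table, such that for all $W\ge1$, $1\le m\le N$ and $0\le s\le1-a_m$,*
$$V_W^{\rm A}(a_m+s)\ge Z_m+\frac c{\sqrt W}-2\lambda_ms .$$

*Proof.* Fix the jammer. Let $\mathcal G_t$ be the transmitter's history, and let $\mathcal F_t$ contain $\mathcal G_t$ and $Y_1,\dots,Y_t$. Let $y_t$ be the law of $Y_t$ given $\mathcal G_{t-1}$. It depends on the transmitter's rule only through earlier slots, so the following strategy is well defined. In slot $t$ the transmitter tosses a fair coin. On heads it plays $x^m$, and on tails it plays a best reply to $y_t$.

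Let $\mu_t$ be the mean of $y_t$, and define $b_t$ by $v(b_t)=g(y_t)$. Let $w_t$ be the $L^1$ distance between the quantile functions of $y_t$ and $\nu_{a_m}$. By (F1) and (F2),
$$w_t\le(\mu_t-b_t)+|b_t-a_m|=\mu_t-a_m+2(a_m-b_t)^+ .$$
Moreover $\langle b_t\rangle\le\langle\mu_t\rangle\le a_m+s$. Thus (F3) and (2) give
$$\langle\Pi_t\rangle\ge Z_m-\lambda_ms+\frac{\kappa_m}2\langle(a_m-b_t)^+\rangle\ge Z_m-2\lambda_ms+\frac{\kappa_m}4\langle s+w_t\rangle. \tag{4}$$

Fix any $W$ consecutive slots. All sums below run over these slots. By (4), it suffices to show that $u=\sum E(s+w_t)$ is at least $c\sqrt W$. Put
$$D_t=(J_m-Y_t)^+,\qquad \hat D_t=\frac2{\lambda_m}\mathbf 1\{\text{heads}\}\,\Pi_t,\qquad \bar D_t=E[D_t\mid\mathcal G_{t-1}].$$
The variable $\hat D_t$ is $\mathcal G_t$-measurable, and $E[\hat D_t\mid\mathcal F_{t-1},Y_t]=D_t$ by (F3). Hence
$$M=\sum(\hat D_t-\bar D_t)\qquad\text{and}\qquad M'=\sum(\hat D_t-D_t)$$
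are sums of bounded martingale differences, for $\mathcal G$ and $\mathcal F$ respectively.

The map $Y\mapsto(J_m-Y)^+$ is 1-Lipschitz with values in $[0,1]$. Comparison with $\nu_{a_m}$ gives
$$\bar D_t\le J_m-a_m+w_t,\qquad \operatorname{Var}(D_t\mid\mathcal G_{t-1})\ge\sigma_m^2-4w_t .$$
By orthogonality,
$$EM^2-EM'^2=\sum E(D_t-\bar D_t)^2\ge W\sigma_m^2-4u .$$
On the other hand, (1) gives $\sum D_t\ge W(J_m-a_m-s)$, so $M-M'\ge-\sum(s+w_t)$. Since $M-M'$ has mean zero, $E|M-M'|\le2u$. The Cauchy–Schwarz and Azuma inequalities now yield
$$W\sigma_m^2-4u\le\big(E|M-M'|\big)^{1/2}\big(E(|M|+|M'|)^3\big)^{1/2}\le Cu^{1/2}W^{3/4}.$$
As $\sigma_m>0$, this forces $u\ge c\sqrt W$. ∎

### C. The Jamming Power Threshold

**Theorem 1.** *For every rate table there is $c>0$ such that, for all $W\ge1$ and in units where $J_{\max}=1$:*

1. $J_{\rm TH}\le J^0_{\rm TH}(W)\le J_{\rm TH}+1/W$. *More generally, $V_W^0(a)\le v\big((a-1/W)^+\big)$.*
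2. $J_{\rm TH}+c/\sqrt W\le J^{\rm A}_{\rm TH}(W)\le J_{\rm TH}+10/\sqrt W$.
3. $J^{\rm M}_{\rm TH}(W)=1$.

*Proof of 1.* The lower bound follows from Lemma 1. For the upper bound, let $b=\min\{a_N,(a-1/W)^+\}$. Draw one uniform variable $U$ and put $Y_t=Q_b\big((U+t/W)\bmod 1\big)$.

In each full window, the arguments of $Q_b$ fall one in each interval $[j/W,(j+1)/W)$. By monotonicity the window sum is at most $Wb+1$, and it is zero if $b=0$. So the jammer is admissible. Each $Y_t$ has law $\nu_b$ and is independent of $i_t$, so $E\Pi_t\le v(b)$.

*Proof of 2.* The lower bound follows from Lemma 1 and from Lemma 3 with $m=N$.

For the upper bound, call an action $i<N$ a *probe*. Action $N$ earns $Z_N$ and reveals nothing. We construct a jammer for which the expected cost of probing covers the value of what the probes reveal.

Put $\epsilon=W^{-1/2}$ and $H=3\sqrt W$. Let $q=(1-\epsilon)\nu_{a_N}+\epsilon\delta_1$, where $\delta_1$ is the point mass at peak power. Its mean $b$ is at most $a_N+\epsilon$, and every probe earns exactly $(1-\epsilon)Z_N$ on average against it. Let $E_0$ denote expectation when $Y_1,\dots,Y_W$ are independent with law $q$. Define
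$$X^*=\max_{t\le W}\Big|\sum_{s\le t}(Y_s-b)\Big|,\qquad \omega=\Big(1-\frac{X^*}H\Big)^+ .$$
Doob's inequality gives $E_0X^*\le\sqrt W$, so $E_0\omega>0$. The jammer plays independent blocks of length $W$, each having density $\omega/E_0\omega$ with respect to $q^{\otimes W}$.

A window consists of a suffix of one block and a prefix of the next. Its sum is therefore at most $Wb+3H$. Hence the jammer is admissible whenever $a\ge a_N+10/\sqrt W$.

Condition on the earlier blocks and on the transmitter's randomness. Within the current block, $i_t$ is then a deterministic function of the block's earlier acknowledgments. Let $\pi_t=\mathbf 1\{i_t<N\}$ and $\tau=\sum_{t\le W}\pi_t$. Write
$$\Pi_t-Z_N=\eta_t-\epsilon Z_N\pi_t,\qquad \eta_t=\pi_t\big(\Pi_t-(1-\epsilon)Z_N\big).$$
Under $E_0$, condition on all powers other than $Y_t$. This fixes $i_t$. The variable $\eta_t$ then has mean zero, and its positive part has mean at most $Z_N\pi_t$. As $Y_t$ varies, $\omega$ changes by at most $1/H$. Subtracting the conditional minimum of $\omega$ gives $E_0[\omega\eta_t]\le Z_NE_0\pi_t/H$. Therefore
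$$E_0\Big[\omega\sum_{t\le W}(\Pi_t-Z_N)\Big]\le Z_N\Big(\frac{E_0\tau}H-\epsilon E_0[\omega\tau]\Big). \tag{5}$$

We claim that
$$E_0[\tau X^*]\le2\sqrt W\,E_0\tau. \tag{6}$$
The argument resembles the decision-tree estimate of O'Donnell and Servedio [10]. Let $\mathcal T$ be the sequence of acknowledgments in the block. Each value of $\mathcal T$ specifies a product set of powers, so the $Y_t$ remain independent given $\mathcal T$. Write
$$Y_t-b=\alpha_t+\alpha_t',\qquad \alpha_t=E_0[Y_t\mid\mathcal T]-b .$$

The variable $\alpha_t$ depends only on $i_t$ and the acknowledgment in slot $t$. It is a martingale difference with conditional variance at most $\pi_t/4$. By Doob's inequality, $A^*=\max_t|\sum_{s\le t}\alpha_s|$ satisfies $E_0(A^*)^2\le E_0\tau$. Since $\tau\le W$,
$$E_0[\tau A^*]\le(E_0\tau^2\cdot E_0\tau)^{1/2}\le\sqrt W\,E_0\tau .$$
Given $\mathcal T$, the $\alpha'_t$ are independent and centered, with variances at most $1/4$. Their largest absolute partial sum thus has conditional mean at most $\sqrt W$. Since $\mathcal T$ determines $\tau$, (6) follows.

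By (6), $E_0[\omega\tau]\ge E_0\tau/3$. As $\epsilon/3=1/H$, the right side of (5) is nonpositive. Every block therefore has expected payoff at most $WZ_N$, and $V_W^{\rm A}(a)=Z_N$.

*Proof of 3.* Let $a<1$ and apply Lemma 2 with $m=N$. It gives $\langle\Pi_t\rangle\ge Z_N+\lambda_Nd_-$. By (1),
$$Wd_-\ge E(\xi_1+\dots+\xi_W-Wa)^+ .$$
The right side does not depend on the jammer, and it is positive because $P(\xi_1=1)>0$. At $a=1$, constant peak jamming gives the value $Z_N$. ∎

## V. Game Analysis

We now study
$$\Delta_W(a)=V_W^{\rm M}(a)-v(a),$$
which vanishes at $a=0$ and $a=1$. By Lemma 1, every upper bound in this section also applies to models 0 and A. Table I lists the results. The quantities $\theta_\pm$ and $I$ are defined in Sections V-B and V-C.

**Table I. Summary of the results for model M, with $a$ fixed and $W\to\infty$**

| Budget | $\Delta_W(a)$ |
|---|---|
| $a_m<a<a_{m+1}$ and $a>J_m$ | $\Theta(1/W)$ |
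| $a_m<a<a_{m+1}$ and $a=J_m$ | $\sim(\lambda_{m+1}/\theta_-)\log\log W/W$ |
| $a_m<a<a_{m+1}$ and $a<J_m$ | $\sim(\lambda_{m+1}/\theta_+)\log W/W$ |
| $a=a_m$, $1\le m<N$ | $\Theta(W^{-1/2})$ |
| $a=J_{\rm TH}$ | $\sim\lambda_N\sigma_N\sqrt{2/(\pi W)}$ |
| $J_{\rm TH}<a<1$ | $\Theta(W^{-1/2}e^{-WI(a)})$ |

### A. The Value for $J_{\rm ave}=J_{{\rm ave},m}$

For a real sequence $(e_t)_{t\ge1}$, define its *overflow* by
$$L_t[e]=0\quad(t\le0),\qquad L_t[e]=\max\{L_{t-1}[e],\ L_{t-W}[e]+e_t\}. \tag{7}$$
Equivalently, $L_t[e]$ is the largest sum of the $e_s$ over a subset of $\{1,\dots,t\}$, possibly empty, whose points are at least $W$ apart. We call such a subset *separated*.

Let $\xi_t$ be i.i.d. in $[0,1]$. Put $X_t=\sum_{s=1}^t(\xi_s-a)$, with $X_t=0$ for $t\le0$, and define
$$e_t=X_t-X_{t-W},\qquad L_t=L_t[e],\qquad \ell=\lim_{T\to\infty}\frac{EL_T}T. \tag{8}$$
Let $h(\beta)=\phi(\beta)/\Phi(\beta)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

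**Lemma 4.** *The limit $\ell$ exists. Suppose that the law of $\xi_1$ is fixed, with mean $b$ and variance $\sigma^2>0$, and that $\sqrt W(a-b)/\sigma\to\beta\in\mathbb R$. Then $\sqrt W\ell\to\sigma h(\beta)$, and $|EL_{nW}-nW\ell|\le C\sqrt W$ uniformly in $n$.*

*Proof.* See Appendix A. ∎

**Lemma 5.** *Fix $1\le m\le N$ and $\beta\in\mathbb R$, and let $a=a_m+\beta\sigma_m/\sqrt W$. Then*
$$\limsup_{W\to\infty}\sqrt W\big(V_W^{\rm M}(a)-Z_m\big)\le\lambda_m\sigma_mh(\beta).$$

*Proof.* See Appendix B. ∎

For the lower bound, take $\xi_t$ from Lemma 2. For $t\ge W$, the sum of $(\xi_s-\tilde Y_s)^+$ over the window ending at $t$ is at least $e_t$. The windows ending at the points of a separated set are disjoint, and at most one of these points is below $W$. Thus $\sum_{s\le T}(\xi_s-\tilde Y_s)^+\ge L_T-W$, and for every $a$ and $W$,
$$d_-\ge\ell. \tag{9}$$

**Theorem 2.** *For every fixed $\beta\in\mathbb R$,*
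$$\lim_{W\to\infty}\sqrt W\left[V_W^{\rm M}\Big(J_{\rm TH}+\frac{\beta\sigma_N}{\sqrt W}\Big)-Z_N\right]=\lambda_N\sigma_N\frac{\phi(\beta)}{\Phi(\beta)} .$$
*For $1\le m\le N$,*
$$\kappa_m\sigma_m\sqrt{2/\pi}-o(1)\le\sqrt W\,\Delta_W(a_m)\le\lambda_m\sigma_m\sqrt{2/\pi}+o(1),$$
*and with acknowledgments alone, $V_W^{\rm A}(a_m)-Z_m=\Theta(W^{-1/2})$.*

*Proof.* The upper bounds are Lemma 5. The lower bounds in model M follow from (3), (9) and Lemma 4, since $\lambda_{N+1}=0$, $\kappa_N=\lambda_N$ and $h(0)=\sqrt{2/\pi}$. Lemmas 1 and 3 then give the last claim. ∎

### B. The General Case $J_{\rm ave}<J_{\rm TH}$

Fix $0\le m<N$ and $a_m<a<a_{m+1}$. Let $\xi\sim\nu_{a_m}$ and $\zeta\sim\nu_{a_{m+1}}$. Define $\theta_-$ and, when $a<J_m$, also $\theta_+$ as the unique positive roots of
$$Ee^{\theta_-(a-\zeta)}=1,\qquad Ee^{\theta_+(\xi-a)}=1 .$$
The roots exist because the variables $a-\zeta$ and $\xi-a$ have negative means and take positive values with positive probability.

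Since $v$ is linear on $[a_m,a_{m+1}]$, the jammer can switch between the two laws at no cost. The three regimes correspond to whether the largest value $J_m$ of the lower law is below, at or above the budget.

**Lemma 6.** *As $W\to\infty$,*
$$W\Delta_W(a)\le\begin{cases}O(1),&a>J_m,\\ (\lambda_{m+1}/\theta_-+o(1))\log\log W,&a=J_m,\\ (\lambda_{m+1}/\theta_++o(1))\log W,&a<J_m.\end{cases}$$

*Proof.* Choose $0<\gamma\le a$ and $K\ge0$ with $(W-1)\gamma\ge K+2$. In this proof, let $X_t=\sum_{s=1}^t(Y_s-a)$ for $t\ge1$ and $X_t=-at$ for $t\le0$. Then (1) says that $X_t\le X_{t-W}$. Before slot $t$ the jammer computes the margin
$$R_t=\min_{0\le k<W}\big(X_{t-W+k}+k\gamma\big)-X_{t-1}.$$
Using fresh independent copies $\xi_t,\zeta_t$ of $\xi,\zeta$, it plays
$$Y_t=\begin{cases}\zeta_t,&R_t\ge K+2\quad\text{(high)},\\ \xi_t,&1\le R_t<K+2\quad\text{(low)},\\ 0,&R_t<1\quad\text{(silent)}.\end{cases}$$
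If $R_t\ge1$, then $X_t\le X_{t-1}+1\le X_{t-W}$. A silent slot cannot increase the window sum. So the jammer is admissible.

*Silent slots.* We have $R_1=(W-1)\gamma$ and
$$R_{t+1}\ge\min\{R_t-(Y_t-a+\gamma),\ (W-1)\gamma\}.$$
Suppose that $t$ is silent, and let $s<t$ be the last high slot. Then $R_{s+1}\ge K+1$, and $Y_j\le\xi_j$ for $s<j<t$. It follows that $\sum_{s<j<t}(\xi_j-a+\gamma)>K$. Reading these variables backward from $t-1$, we get
$$P(t\text{ is silent})\le p_*:=P\Big(\sup_n\sum_{j\le n}(\xi_j-a+\gamma)>K\Big).$$
If $\vartheta>0$ and $Ee^{\vartheta(\xi-a+\gamma)}\le1$, the maximal inequality for nonnegative supermartingales gives $p_*\le e^{-\vartheta K}$.

*Unused energy.* If $t$ is not high, then $X_t\ge X_{t-W+k}+k\gamma-K-3$ for some $0\le k<W$. Fix $0<\theta<\theta_-$, so that $\rho=Ee^{\theta(a-\zeta)}<1$. Adding the bounds for the high and the other cases shows that $\psi_t=Ee^{-\theta X_t}$ satisfies
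$$\psi_t\le\rho\,\psi_{t-1}+e^{\theta(K+3)}\sum_{k=0}^{W-1}e^{-\theta\gamma k}\psi_{t-W+k}.$$
Define $\epsilon$ by
$$W\epsilon=K+3+\frac1\theta\log\frac1{(1-\rho)(1-e^{-\theta\gamma/2})},$$
and suppose that $\epsilon\le\gamma/2$. The bound $\psi_t\le e^{\theta\epsilon t}$ holds for $t\le0$. It extends to all $t$ by induction, because
$$\rho+e^{\theta(K+3-W\epsilon)}\sum_{k\ge0}e^{-\theta\gamma k/2}=1 .$$
Jensen's inequality gives $EX_T\ge-\epsilon T$.

Let $b_t$ be the conditional mean of $Y_t$. In high and low slots, $v(b_t)=v(a)+\lambda_{m+1}(a-b_t)$. A silent slot exceeds this expression by at most $Z_0$. Since $\sum_{t\le T}E(a-b_t)=-EX_T$,
$$\Delta_W(a)\le\lambda_{m+1}\epsilon+Z_0p_* .$$

*Choice of parameters.*

- If $a>J_m$, take $\gamma=a-J_m$ and $K=0$. Then $p_*=0$ and $W\epsilon=O(1)$.
- If $a=J_m$, put $p_0=P(\xi=0)$, and take $K=1$, $\vartheta=\log W$ and $\gamma=p_0/(2\log W)$. For large $W$ we have $Ee^{\vartheta(\xi-a+\gamma)}\le(1-p_0/2)e^{p_0/2}\le1$. Thus $p_*\le1/W$ and $W\epsilon=\theta^{-1}\log\log W+O(1)$.
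- If $a<J_m$, fix $0<\vartheta<\theta_+$ and then a small $\gamma>0$ with $Ee^{\vartheta(\xi-a+\gamma)}\le1$. Take $K=\vartheta^{-1}\log W$. Then $p_*\le1/W$ and $W\epsilon=K+O(1)$.

In each case $(W-1)\gamma\ge K+2$ and $\epsilon\le\gamma/2$ for large $W$. After letting $W\to\infty$, let $\theta\uparrow\theta_-$ in the second case and $\vartheta\uparrow\theta_+$ in the third. ∎

**Lemma 7.** *As $W\to\infty$,*
$$W\Delta_W(a)\ge\begin{cases}c,&a>J_m,\\ (\lambda_{m+1}/\theta_--o(1))\log\log W,&a=J_m,\\ (\lambda_{m+1}/\theta_+-o(1))\log W,&a<J_m.\end{cases}$$

*Proof.* Fix any admissible jammer and use Lemma 2. With $\delta=\langle\Pi_t\rangle-v(a)$, inequality (3) reads
$$\delta\ge\lambda_{m+1}\bar G/W+\kappa_md_-+\kappa_{m+1}d_+ . \tag{10}$$
For $1\le j\le W$, put $B_{t,j}=G_t+\sum_{i=1}^j\tilde Y_{t-W+i}$. This variable is known at time $t$, and $\langle B_{t,j}\rangle\le\bar G+ja$. By (1), it bounds $\sum_{i=1}^j\tilde Y_{t+i}$ from above. Consequently
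$$jd_-\ge\Big\langle\Big(\sum_{i=1}^j\xi_{t+i}-B_{t,j}\Big)^+\Big\rangle\ge E\Big(\sum_{i=1}^j(\xi_i-a)-\bar G\Big)^+ . \tag{11}$$
The second step uses independence and Jensen's inequality.

We also need a standard change of measure. Let $\eta_i$ be bounded and i.i.d. with negative mean, and let $Ee^{\theta\eta_1}=1$ with $\theta>0$. The law tilted by $e^{\theta\eta}$ has a mean $\mu>0$. Put $r=\lceil H/\mu\rceil$. By the central limit theorem, the tilted probability that $\sum_{i\le r}\eta_i\in[H+1,H+\sqrt H]$ is bounded below as $H\to\infty$. Hence
$$E\Big(\sum_{i\le r}\eta_i-H\Big)^+\ge e^{-(1+o(1))\theta H},\qquad r=O(H). \tag{12}$$
Fix $0<\epsilon<1$.

*Case $a>J_m$.* We have $G_t=B_{t-1,1}-\tilde Y_t\ge0$, and hence $B_{t-1,1}\ge b_t$. Given the past, $\tilde Y_t=0$ with probability at least $Z_N/Z_0$. Thus
$$\bar G\ge\frac{Z_N}{Z_0}\langle b_t\rangle=\frac{Z_N}{Z_0}\Big(a-\frac{\bar G}W\Big).$$
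So $\bar G\ge aZ_N/(2Z_0)$, and (10) gives the claim.

*Case $a<J_m$.* Here $m\ge1$. Put $H=(1-\epsilon)\theta_+^{-1}\log W$. If $\bar G\ge H$, then $\delta\ge\lambda_{m+1}H/W$. Otherwise (11) and (12) give $d_-\ge W^{-1+\epsilon-o(1)}$, and (10) gives the same bound for large $W$. Now let $\epsilon\downarrow0$.

*Case $a=J_m$.* Again $m\ge1$. We may assume that $\delta\le\log W/W$, so that $d_\pm=O(\log W/W)$ by (10). Put $\tilde X_t=\sum_{s\le t}(\tilde Y_s-a)$, summing from $s=1$, and define
$$f(j)=\Big\langle\tilde X_t-\min_{0\le i\le j}\tilde X_{t+i}\Big\rangle,\qquad p=P(\xi=a)\in(0,1),\qquad k=\Big\lfloor\frac{\log W}{2\log(1/p)}\Big\rfloor .$$
In the first inequality of (11), keep only the event that all $j$ draws equal $a$. This gives $\langle(ja-B_{t,j})^+\rangle\le jp^{-j}d_-$. Since $ja-B_{t,j}=\tilde X_{t-W}-\tilde X_{t-W+j}-G_t$, summing over $j\le k$ yields
$$f(k)\le\bar G+k^2p^{-k}d_-=\bar G+o(1). \tag{13}$$

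It remains to bound $f(k)$ from below. By shift invariance,
$$f(j+1)-f(j)=\Big\langle\Big(\min_{0\le i\le j}\tilde X_{t-i}-\tilde X_{t+1}\Big)^+\Big\rangle,$$
which is nonincreasing in $j$. So $f$ is concave, and $f(0)=0$.

Put $A_t=\tilde X_t-\min_{0\le i\le k}\tilde X_{t-i}$. It is known at time $t$, and
$$\langle A_t\rangle=f(k)+k(\langle\tilde Y_t\rangle-a)\le f(k).$$
For every $r\ge1$, concavity, independence and Jensen's inequality give
$$\frac rkf(k)\ge f(k+r)-f(k)\ge\big\langle(\tilde X_t-\tilde X_{t+r}-A_t)^+\big\rangle\ge E\Big(\sum_{i\le r}(a-\zeta_i)-f(k)\Big)^+-rd_+ .$$
Let $H=(1-\epsilon)\theta_-^{-1}\log k$, and take $r$ from (12). If $f(k)\le H$, the last display gives
$$k^{-1+\epsilon-o(1)}\le O\big((\log k)^2/k\big),$$
which is false for large $W$. So $f(k)>H$, and (13) gives $\bar G\ge H-o(1)$. Finally use $\log k\sim\log\log W$ in (10), and let $\epsilon\downarrow0$.

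All these estimates are uniform over admissible jammers. ∎

Lemmas 6 and 7 together prove the following theorem.

**Theorem 3.** *Fix $0\le m<N$ and $a_m<a<a_{m+1}$. As $W\to\infty$,*
$$\Delta_W(a)=\begin{cases}\Theta(1/W),&a>J_m,\\[4pt] \Big(\dfrac{\lambda_{m+1}}{\theta_-}+o(1)\Big)\dfrac{\log\log W}W,&a=J_m,\\[8pt] \Big(\dfrac{\lambda_{m+1}}{\theta_+}+o(1)\Big)\dfrac{\log W}W,&a<J_m.\end{cases}$$

### C. The Value for $J_{\rm ave}>J_{\rm TH}$

Let $\nu$ be a law on the levels with an atom at zero. The *greedy $\nu$-jammer* draws $Y_t$ from $\nu$ conditioned on
$$Y_t\le Wa-\sum_{s=t-W+1}^{t-1}Y_s .$$
Its stationary law has the truncated product form familiar from loss networks [11].

**Lemma 8.** *Under the greedy $\nu$-jammer, the last $W$ powers form a finite Markov chain. Its unique stationary law is $\nu^{\otimes W}$ conditioned on having sum at most $Wa$.*

*Proof.* The stated law is exchangeable. A step removes the oldest coordinate and appends a draw from that coordinate's conditional law given the other $W-1$. So the law is preserved. It is unique because the zero vector can be reached from every state. ∎

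Let $S_n$ be a sum of $n$ independent variables with law $\nu_{a_N}$, and put $I(a)=\sup_\theta\{\theta a-\log Ee^{\theta S_1}\}$.

**Theorem 4.** *For $J_{\rm TH}<a<1$ and every $W\ge1$,*
$$\lambda_N(a-J_{\rm TH})\,P(S_W\ge Wa+1)\le\Delta_W(a)\le Z_N\left(\frac{P(S_{W-1}\le Wa)}{P(S_W\le Wa)}-1\right).$$
*For fixed $a$ in this range, $\Delta_W(a)=\Theta(W^{-1/2}e^{-WI(a)})$.*

*Proof.* For the upper bound, use the greedy jammer with $\nu=\nu_{a_N}$. Conditioning $\nu$ on $[0,J_m]$ gives $\nu_{a_m}$, against which the best payoff is $Z_m=Z_N/\nu([0,J_m])$. If the last $W-1$ powers form a vector $z$ with sum $|z|\le Wa$, the payoff is thus at most $Z_N/\nu([0,Wa-|z|])$. By Lemma 8, the stationary probability of $z$ is
$$\frac{\nu^{\otimes(W-1)}(z)\,\nu([0,Wa-|z|])}{P(S_W\le Wa)} .$$
Multiplying and summing over $z$ proves the upper bound.

For the lower bound, (3) and (9) give $\Delta_W(a)\ge\lambda_N\ell$. A separated set has at most one point strictly between $t-W$ and $t$. Hence, for $t\ge2W$,
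$$L_{t-1}\le L_{t-W}+\max_{1\le k\le W}e_{t-k}^+ .$$
Put $\eta_j=\xi_{t-j}-\xi_{t-W-j}$ for $0\le j<W$, so that $e_t-e_{t-k}=\sum_{j<k}\eta_j$. Define
$$\Gamma=\Big(\min_{1\le k\le W}\sum_{j<k}\eta_j\Big)^+\le1 .$$
By (7), $L_t-L_{t-1}\ge\mathbf 1\{e_t\ge1\}\,\Gamma$.

We now use a rotation argument of ballot type [12]. The sum of $\Gamma$ over the $W$ cyclic rotations of $\eta$ equals $(e_t-e_{t-W})^+$. This is clear if $\sum_j\eta_j\le0$. Otherwise extend $\eta$ periodically, and put $T_j=\sum_{0\le i<j}\eta_i$ and $M_j=\min_{i\ge j}T_i$. Rotation $j$ contributes $(M_{j+1}-T_j)^+=M_{j+1}-M_j$, and these terms sum to $T_W=e_t-e_{t-W}$.

Rotating both windows together preserves the joint law of their entries and the values $e_t$ and $e_{t-W}$. These two values are independent, and $Ee_{t-W}=-W(a-a_N)$. Therefore
$$E(L_t-L_{t-1})\ge\frac1WE\big[\mathbf 1\{e_t\ge1\}(e_t-e_{t-W})^+\big]\ge(a-a_N)P(S_W\ge Wa+1).$$
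This proves the lower bound.

The upper bound is at most $Z_NP(S_W\ge Wa)/P(S_W\le Wa)$, and the denominator tends to one. To estimate the tails, follow [13] and tilt $\nu$ with the parameter $\theta>0$ that gives mean $a$. Then
$$P(S_W\ge Wa+x)=e^{-WI(a)}E_\theta\big[e^{-\theta(S_W-Wa)};\ S_W-Wa\ge x\big].$$
By the Berry–Esseen theorem, $S_W-Wa$ lies in any given unit interval with tilted probability $O(W^{-1/2})$. For a large constant $C$, it lies in $[1,C]$ with tilted probability at least $cW^{-1/2}$. Both tails, at $x=0$ and $x=1$, therefore have order $W^{-1/2}e^{-WI(a)}$. ∎

## VI. Special Case: An AWGN Link with Three Rates

Take noise power $1$, signal power $15$, and jamming levels $(0,4,14)$. The capacities $\log_2(1+15/(1+J_i))$ are $(4,2,1)$ bits per complex symbol. The constants $\lambda_m\sigma_m$ and $\lambda_{m+1}/\theta_\pm$ do not depend on the unit of power, so we keep these units. We find
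$$a_1=2,\qquad J_{\rm TH}=8,\qquad\lambda_1=1,\qquad\lambda_2=\tfrac16,\qquad\nu_{8}=(\tfrac14,\tfrac14,\tfrac12),\qquad\sigma_2^2=38 .$$
Since $a_1<J_1<a_2$, every regime in Table I occurs. When past powers are observed, the transmitter's gain over $v(a)$ behaves as follows.

- It has order $1/W$ on $(0,2)\cup(4,8)$.
- It has order $W^{-1/2}$ at $a=2$.
- It has order $\log W/W$ on $(2,4)$. At $a=3$ the leading constant is about $0.27$.
- It has order $\log\log W/W$ at $a=4$, with leading constant about $0.64$.
- It is asymptotic to $\frac16\sqrt{76/(\pi W)}\approx0.82/\sqrt W$ at $a=8$.
- It is positive and exponentially small on $(8,14)$.

With acknowledgments alone, the gain at any fixed $a>8$ is exactly zero once $W$ is large enough.

## VII. Conclusion

For every finite rate table, the value found by Firouzbakht, Noubir and Salehi is the long-window limit of a game in which the jammer never exceeds its budget and the transmitter observes the whole past. We determined the order of convergence at every fixed budget. For finite windows, their threshold rises by $O(1/W)$ without feedback, by $\Theta(W^{-1/2})$ with acknowledgments, and to the peak power when past powers are observed.

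The leading constant of the threshold increase under acknowledgments remains open, as do the constants in the $\Theta$ entries of Table I. For acknowledgment feedback at budgets strictly between breakpoints, Theorem 3 gives upper bounds only.

## Appendix A: The Overflow Rate

We prove Lemma 4. Call the slots $(j-1)W+1,\dots,jW$ *row* $j$. A separated set has at most one point in each row. Let $B$ be the supremum over rows of $E\max_{t\in\text{row}}|e_t|$. Always $B\le W$. Under the asymptotic hypothesis, Doob's inequality gives $B\le C\sqrt W$.

Let $L'$ be defined by (8) from $\xi_{nW+1},\xi_{nW+2},\dots$. If points in row $n+1$ are forbidden, the maximization problems for $L_{(n+n')W}$ and $L_{nW}+L'_{n'W}$ coincide. Hence
$$|EL_{(n+n')W}-EL_{nW}-EL_{n'W}|\le2B .$$
Fekete's lemma and the monotonicity of $L_T$ show that $\ell$ exists and that
$$|EL_{nW}-nW\ell|\le2B. \tag{14}$$

Fix $n$. By Donsker's theorem, the linearly interpolated process $X_{uW}/(\sigma\sqrt W)$, $0\le u\le n$, converges to Brownian motion with drift $-\beta$. Extend paths by zero to negative times, and consider the functional
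$$x\mapsto\sup\sum_j\big(x(u_j)-x(u_j-1)\big),$$
where the supremum runs over sets of points in $(0,n]$ at mutual distance at least one. It is $2n$-Lipschitz in the supremum norm. Rounding the points up to multiples of $1/W$ preserves their separation, and for the interpolated process it changes the sum by $O(n/\sqrt W)$.

Doob's inequality gives uniform integrability. So $EL_{nW}/(\sigma\sqrt W)$ converges to a number that depends only on $n$ and $\beta$. Letting $n\to\infty$ in (14) shows that $\sqrt W\ell/\sigma$ converges to a limit that depends only on $\beta$.

To identify this limit, let the $\xi_t$ be fair bits, so that $\sigma=1/2$. Take $Wa=k=\lfloor W/2+\beta\sqrt W/2\rfloor$. The greedy jammer plays $\xi_t$, except that it plays zero when its last $W-1$ powers sum to $k$. Its dropped energy $D_t=\sum_{s\le t}(\xi_s-Y_s)$ satisfies (7) with $\sum_{s=t-W+1}^t\xi_s-k$ in place of $e_t$, where $\xi_s=0$ for $s\le0$. This sequence differs from $e_t$ only in the first row. Hence $\ell$ is the stationary probability of a drop.

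By Lemma 8 and the de Moivre–Laplace theorem,
$$\ell=\frac12\cdot\frac{\binom{W-1}{k}}{\sum_{j\le k}\binom Wj}\sim\frac{\phi(\beta)}{2\sqrt W\,\Phi(\beta)} .$$
The limit is therefore $h(\beta)$. This is the ratio that appears in the classical asymptotics of Erlang's loss formula [14]. ∎

## Appendix B: A Jammer for the Breakpoints

We prove Lemma 5. The jammer first forms a proposal $Y'_t$ that nearly satisfies (1), and then blocks the slots in which (1) could fail.

*The proposal.* Put $\epsilon=(a_m-a_{m-1})/2$. With independent uniform $U_t$, let $\xi_t=Q_{a_m}(U_t)$ and $\xi'_t=Q_{a_m-\epsilon}(U_t)\le\xi_t$. Fix $n\ge2$, and restart the following rule in every epoch of $nW$ slots. With time counted within the epoch and $L_t$ as in (8), set $R_0=0$ and
$$Y'_t=\begin{cases}\xi'_t,&R_{t-1}>0,\\ \xi_t,&R_{t-1}\le0,\end{cases}\qquad R_t=L_t-\sum_{s\le t}(\xi_s-Y'_s).$$
Always $R_t\ge-1$. Let $b_t\in\{a_m-\epsilon,a_m\}$ be the conditional mean of $Y'_t$. Since $v$ is linear on $[a_{m-1},a_m]$,
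$$\sum_{t\le nW}\big(Ev(b_t)-Z_m\big)=\lambda_m\sum_{t\le nW}E(\xi_t-Y'_t)\le\lambda_m(EL_{nW}+1). \tag{15}$$

*The backlog $R_t$ is small.* Put $r=\lceil\sqrt W\rceil$. By Hoeffding's inequality and a union bound, both of the following hold throughout an epoch with probability $1-o(1/W)$:

- $|X_t-X_{t'}|\le W^{1/3}$ whenever $|t-t'|\le r$;
- the sum of $\xi_s-\xi'_s$ over any $r$ consecutive slots is at least $\epsilon r/2$.

Assume this event. An optimal separated set for $L_t$ has at most $n$ points. Shift them $r$ slots earlier and discard the nonpositive ones, at which $e$ vanishes. This shows that $L_t-L_{t-r}\le2nW^{1/3}$.

When the backlog becomes positive, it is therefore at most $2nW^{1/3}$. For large $W$, while it stays positive, each complete group of $r$ slots decreases it. An incomplete group adds at most $2nW^{1/3}$. Thus $R_t\le4nW^{1/3}$ throughout the epoch.

Join the epochs, and put $e'_t=\sum_{s=t-W+1}^tY'_s-Wa+1$, with $Y'_s=0$ for $s\le0$. For a window inside an epoch, (7) gives
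$$e'_t=e_t-(L_t-L_{t-W})+R_t-R_{t-W}+1\le R_t+2 .$$
In rows $2,\dots,n$ of an epoch, the expected maximum of $(e'_t)^+$ is consequently $o(\sqrt W)$. In the first row it is at most $C\sqrt W$, by $Y'\le\xi$ and Doob's inequality, with $C$ independent of $n$. The overflow is at most the sum of these row maxima, so
$$\limsup_{T\to\infty}\frac{EL_T[e']}T\le\frac{C+o(1)}{n\sqrt W}. \tag{16}$$

*Blocking.* Call slot $t$ blocked if the last $W-1$ actual powers sum to more than $Wa-1$. The jammer plays $Y_t=0$ in blocked slots and $Y_t=Y'_t$ otherwise. This is admissible.

Let $D_t=\sum_{s\le t}(Y'_s-Y_s)$. In a blocked slot $D_t\le D_{t-W}+e'_t$, and in any other slot $D_t=D_{t-1}$. By induction, $D_t\le L_t[e']$. Blocking is decided before $U_t$ is drawn, and $b_t\ge a_m-\epsilon>0$. So the expected number of blocked slots up to $T$ is at most $EL_T[e']/(a_m-\epsilon)$.

Each blocked slot adds at most $Z_0$ to the payoff. By (15), (16) and Lemma 4,
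$$V_W^{\rm M}(a)\le Z_m+\lambda_m\ell+\frac{C+o(1)}{n\sqrt W},$$
with $C$ independent of $n$. Let $W\to\infty$ and then $n\to\infty$. ∎
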